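\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\newcommand{\half}{\tfrac{1}{2}}

\title{Sums and Seats: \\ A Short Proof of the Equal-Turnout Bounds for Two Symmetry Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
DeFord and Veomett calculated the ranges of the Mean-Median Difference (MM) and the Partisan Bias (PB) over two-party elections with a given vote share and seat share. In their setting all districts have equal turnout, and a tied district may go to either party. We give a shorter proof in the same setting, for both a fixed and an unrestricted number of districts. Fixing the median, or the position of each district relative to the mean, confines each district to an interval, and the proof consists of adding up those intervals.

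This one step gives the upper bounds, the lower bounds, and an election for every attainable value in between. It also shows that the original statements need correcting in several boundary cases, and we prove the corrected statements. We then recover the region where the metrics can equal 0, first with equal turnout and then with a prescribed ratio of largest to smallest turnout.
\end{abstract}

\section{Introduction}\label{sec:intro}

A districting plan is often summarized by one number, which is meant to say which party the plan favors and by how much. Two long-standing choices are the Partisan Bias, developed by King, Browning, Grofman and others \cite{GK, KB}, and the Mean-Median Difference, discussed by McDonald and Best \cite{MB} and by Nagle \cite{Nagle}. Both are called symmetry metrics, because they try to measure how differently the two parties would fare if their vote shares were exchanged.

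Neither metric is determined by the votes and seats that a party receives. DeFord et al.\ \cite{Paradoxes} exhibited elections in which these scores point to the party that has been denied seats. Ratliff, Somersille and Veomett \cite{RSV} found on real data that extreme values of the MM do not track extreme seat counts. In \cite{DV}, DeFord and Veomett asked which values each metric can take when the vote share $V$ and the seat share $S$ are both known. Their main theoretical result answers this question under equal turnout. It consists of four statements, \cite[Theorems 1--4]{DV}, covering each metric with the number of districts either fixed or free.

\subsection{Contributions}

We give a simpler proof of that result. The only earlier proof we know of is the one in \cite{DV}. It runs through eight cases and builds more than a dozen extremal elections. It treats the two ends of a range separately, treats even and odd numbers of districts separately for the MM, and uses up to three small perturbations at a time for the PB.

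Our proof uses one fact, that a sum of intervals is an interval, and it has two cases for each metric. There are no perturbations to choose and no elections whose extremality must be checked, and both parities are handled together. Each case is an equivalence, so it also produces the values between the two ends of a range, which are not constructed in \cite{DV}.

Our theorems give the exact sets of attainable values, and these differ from the printed ranges in several boundary cases. Every value listed in \cite[Theorems 1--4]{DV} is either attained here or shown to be impossible. We also deduce the two remaining mathematical results of \cite{DV}, which concern the value 0. We do not revisit the empirical study in that paper.

Section \ref{sec:background} describes the idea and its sources, and Section \ref{sec:definitions} sets up the definitions. The theorems are stated in Section \ref{sec:bounds}, with the same numbers as in \cite{DV}, and are compared with the originals in Section \ref{sec:bugs}. Appendix \ref{sec:proofs} contains the proofs, which use no outside results.

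\section{Motivation and Background}\label{sec:background}

The approach of \cite{DV} is to hold the vote total fixed and push the metric as far as it will go. This ties the districts together, since votes added to one district must be removed from another. We prescribe the metric first and impose the vote total last. Until that last step the districts vary independently, and the possible totals are found by addition.

Bounding a total in this way is an old idea; it is the usual proof of Markov's inequality. Hozo, Djulbegovic and Hozo \cite{Hozo} bound the mean of a sample with known median and range by adding up a bound for each order statistic. Our treatment of the MM is their calculation, with the seat count added as a constraint and with a converse. In redistricting, similar arithmetic gives the parallelogram of possible pairs $(V,S)$ described by Tapp \cite{Tapp}, as well as the four-district paradoxes of \cite{Paradoxes}.

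The formulas themselves, apart from the corrections in Section \ref{sec:bugs}, are due to DeFord and Veomett. Many of their extremal elections appear as the ends of our lists of intervals, and the inequality that limits our count $k$ for the PB is also in their proof. What we add is the observation that these sums give necessary and sufficient conditions, so that they can replace all of the separate constructions.

\section{Definitions and Elementary Facts}\label{sec:definitions}

An \emph{election} has $n \geq 2$ districts, in which party $A$ receives shares $V_1, \dots, V_n \in [0,1]$. Each district is either \emph{won}, with $V_i \geq \half$, or \emph{lost}, with $V_i \leq \half$. As in \cite[Appendix A]{DV}, a tied district may carry either label. We write $w$ and $\ell$ for the numbers of won and lost districts, and put
\[
S = \frac{w}{n}, \qquad V = \frac{1}{n}\sum_{i=1}^n V_i .
\]
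Turnout is equal in all districts until Theorem \ref{thm:turnout}, so that $V$ is the statewide vote share.

\begin{Definition}
The \emph{Mean-Median Difference} is $MM = m - V$, where $m$ is the median of the shares. When $n$ is even, $m$ is the average of the two middle shares.
\end{Definition}

\begin{Definition}
The \emph{Partisan Bias} is $PB = \frac{a-b}{2n}$, where $a$ shares lie strictly above $V$ and $b$ shares lie strictly below $V$.
\end{Definition}

Exchanging the parties replaces $(V,S)$ by $(1-V,1-S)$ and negates both metrics.

\subsection{Adding Intervals}

An interval may include or omit either endpoint, and it may be a single point.

\begin{Lemma}\label{lem:sum}
Let $I_1, \dots, I_n$ be nonempty bounded intervals, where $I_i$ has endpoints $p_i \leq q_i$. Put $P = \sum p_i$ and $Q = \sum q_i$. The sums $V_1 + \dots + V_n$ with $V_i \in I_i$ form an interval with endpoints $P$ and $Q$. It contains $P$ exactly when every $I_i$ contains $p_i$, and likewise for $Q$. A total $T$ with $P < T < Q$ is attained by
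\begin{equation}\label{eq:witness}
V_i = p_i + \frac{T-P}{Q-P}\,(q_i - p_i).
\end{equation}
\end{Lemma}

We write $k \times I$ for $k$ districts that are each confined to $I$. For example, the list $\ell \times [0,\half]$, $w \times [\half,1]$ shows that a pair $(V,S)$, with $S \in [0,1]$ rational, comes from an election exactly when
\[
S \leq 2V \leq 1+S.
\]
We call such a pair \emph{feasible}. At the four \emph{corners} $(0,0)$, $(\half,0)$, $(\half,1)$ and $(1,1)$, every share must equal $V$, and both metrics are 0.

We allow real shares. When $V$ and the desired value of the metric are rational, all of our intervals have rational endpoints, so the elections that we construct have rational shares.

\section{Bounds}\label{sec:bounds}

For each metric we first state the range when the number of districts is unrestricted, and then the range when it is fixed.

\subsection{Bounds: Partisan Bias}

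\begin{Theorem}\label{thm:PB}
Let $(V,S)$ be feasible and not a corner. The values of $PB$ on equal-turnout elections with vote share $V$ and seat share $S$ are exactly the following rational numbers. If $S \in \{0,1\}$, they are those with $|PB| < \half$. If $0<S<1$, they are $S - \half$ together with those satisfying
\begin{align*}
S - \frac12 &< PB < \frac12 - S\left(\frac{1}{2V}-1\right) && \text{if } V < \frac12, \\
\frac{S-1}{2} &< PB < \frac{S}{2} && \text{if } V = \frac12, \\
\frac{(1-S)\left(V-\frac12\right)}{1-V} - \frac12 &< PB < S - \frac12 && \text{if } V > \frac12.
\end{align*}
\end{Theorem}

For $t \geq 0$, define
\[
J(t) = \max\{\lfloor t \rfloor,\ 2\lceil t \rceil - 2\}.
\]
This equals $2\lceil t \rceil - 2$ unless $t$ is 0 or 1.

\begin{Theorem}\label{thm:PBn}
Let $(V,S)$ be feasible and not a corner, and let $n \geq 2$ be such that $w = nS$ and $\ell = n-w$ are integers. The values of $PB$ on equal-turnout elections with $n$ districts, vote share $V$ and seat share $S$ are exactly the following integer multiples of $\frac{1}{2n}$. If $S \in \{0,1\}$, they are those with $|PB| \leq \half - \frac1n$. If $0<S<1$, they are those satisfying
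\begin{align*}
S - \frac12 &\leq PB \leq S - \frac12 + \frac{1}{2n} J\!\left(n - \frac{w}{2V}\right) && \text{if } V < \frac12, \\
\frac{S-1}{2} + \frac{1}{2n} &\leq PB \leq \frac{S}{2} - \frac{1}{2n} && \text{if } V = \frac12, \\
S - \frac12 - \frac{1}{2n} J\!\left(n - \frac{\ell}{2(1-V)}\right) &\leq PB \leq S - \frac12 && \text{if } V > \frac12.
\end{align*}
\end{Theorem}

\subsection{Bounds: Mean-Median Difference}

Here we take $S \geq \half$. The other seat shares follow by exchanging the parties.

\begin{Theorem}\label{thm:MM}
Let $(V,S)$ be feasible with $S \geq \half$. The values of $MM$ on equal-turnout elections with vote share $V$ and seat share $S$ are exactly the following.

If $S > \half$, they are the numbers $m - V$ with $\half \leq m \leq 1$ for which both of these conditions hold:
\begin{align*}
m &< 2V - S + \frac12 && \text{or} \quad m = \frac12, \\
m &> \frac{2V+S-2}{2S-1} && \text{or} \quad m = 1.
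\end{align*}

If $S = \half$ and $\frac14 < V < \frac34$, they are the numbers satisfying
\[
\frac14 - V \leq MM \leq \frac34 - V \qquad \text{and} \qquad |MM| < \frac14 .
\]

If $S = \half$ and $V \in \{\frac14, \frac34\}$, the only value is $0$.
\end{Theorem}

\begin{Theorem}\label{thm:MMn}
Let $(V,S)$ be feasible with $S \geq \half$, and let $n \geq 2$ be such that $nS$ is an integer. Write $n = 2r + c$ with $r$ an integer and $c \in \{1,2\}$. The values of $MM$ on equal-turnout elections with $n$ districts, vote share $V$ and seat share $S$ are exactly the numbers satisfying
\[
\max\left\{\frac12,\ \frac{2V+S-2+\frac{c}{n}}{2S-1+\frac{c}{n}}\right\} \leq MM + V \leq \min\left\{1,\ \frac{2V-S+\frac12+\frac{c}{2n}}{1+\frac{c}{n}}\right\}
\]
if $S > \half$, and exactly the numbers satisfying all three of
\begin{equation}\label{eq:even}
\begin{gathered}
\frac14 - V \leq MM \leq \frac34 - V, \qquad |MM| \leq \frac14 - \frac{1}{2n}, \\
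r\left(V - \frac34\right) \leq MM \leq r\left(V - \frac14\right)
\end{gathered}
\end{equation}
if $S = \half$.
\end{Theorem}

\subsection{Bounds: Discussion}

A small example shows the whole method. Can five districts have $V = 0.65$, $S = 0.8$ and $MM = 0.05$? The median would be $0.7$ and one district would be lost, so the shares would lie in
\[
[0,\,0.5], \quad [0.5,\,0.7], \quad \{0.7\}, \quad [0.7,\,1], \quad [0.7,\,1].
\]
Every choice from these intervals has the right median and seat count. The lower endpoints add to $2.6$ and the upper endpoints add to $3.9$. The required total $5V = 3.25$ lies halfway between, so \eqref{eq:witness} selects the midpoints $0.25$, $0.6$, $0.7$, $0.85$, $0.85$. Had the total fallen outside $[2.6,\,3.9]$, the same addition would have proved that no such election exists.

\subsection{The Special Case of a Vanishing Metric}

For $\half \leq S \leq 1$, put
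\[
V_0 = \frac{2-S}{3-2S}.
\]
Then $V_0 \geq \frac34$, and $\frac{1+S}{2} - V_0 = \frac{(2S-1)(1-S)}{2(3-2S)} \geq 0$. So for rational $S$, every pair $(V,S)$ with $\half \leq V < V_0$ is feasible.

\begin{Corollary}\label{cor:zero}
Let $(V,S)$ be feasible with $S \geq \half$, and choose either metric. It equals $0$ on some equal-turnout election with vote share $V$ and seat share $S$ if and only if $S \in \{\half, 1\}$ or $\half \leq V < V_0$.
\end{Corollary}

For $V > \half$, the condition $V < V_0$ is the condition $S > \frac{3V-2}{2V-1}$ of \cite[Corollary 1]{DV}.

Now let district $i$ have turnout $\tau_i > 0$. The statewide vote share becomes $V^* = \sum \tau_i V_i / \sum \tau_i$, and the \emph{turnout ratio} is $\max \tau_i / \min \tau_i$. As in \cite{DV}, the metrics are still computed from the unweighted mean $V$, so turnout does not affect them.

\begin{Theorem}\label{thm:turnout}
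Let $C \geq 1$, let $S \in [\half,1]$ be rational, and choose either metric. If
\[
\frac{1}{2(S + C(1-S))} \leq V^* < \frac{1 + C(3-2S)}{(C+1)(3-2S)},
\]
then the metric equals $0$ on some election with seat share $S$, statewide vote share $V^*$ and turnout ratio exactly $C$. When $\half < S < 1$, this condition on $V^*$ is also necessary.
\end{Theorem}

\section{Bugs at the Boundary}\label{sec:bugs}

We now compare Theorems \ref{thm:PB}--\ref{thm:MMn} with the theorems of the same numbers in \cite{DV}, which are stated for $S \geq \half$.\footnote{We refer to the version of \cite{DV} that lists DeFord's affiliation as Vassar College. The version dated January 20, 2025 treats some endpoints differently.} By definition $PB$ is a multiple of $\frac{1}{2n}$, so we read the ranges for $PB$ in \cite{DV} as ranges of such multiples, or of rational numbers when $n$ is free. The formulas then agree, with the exceptions below.

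The following values are listed in \cite{DV} but cannot occur.

\begin{enumerate}
\item Theorem 1 there includes $PB = \half$ when $S = 1$ and $\half < V < 1$. This would put every share above the mean.

\item At $(V,S) = (\frac14,\half)$, the won shares must all be $\half$ and the lost shares must all be 0, so $MM = 0$. Theorems 3 and 4 there give an interval of positive length, and they do the same at $(\frac34,\half)$. What is missing is the third condition in \eqref{eq:even}. For $n \geq 4$, it shortens the range exactly when $V < \frac14 + \frac{1}{2n}$ or $V > \frac34 - \frac{1}{2n}$.

\item Theorem 3 there includes $MM = \frac14$ at $(\half,\half)$ and at $(\frac34,1)$. At the first point the middle shares would be $\half$ and 1, forcing $V > \half$. At the second, more than half of the shares would be 1 and the rest at least $\half$, forcing $V > \frac34$.
\end{enumerate}

The following values occur but are not listed in \cite{DV}.

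\begin{enumerate}
\setcounter{enumi}{3}
\item On the edges $S = 2V$ and $S = 2V-1$, the shares are forced and each metric has one value. Some of the printed ranges are empty there.

\item Theorem 2 there has $2\lceil t \rceil - 2$ in place of $J(t)$, which loses a value at $t = 1$. The shares $0, \frac13, \half, \half$, with both ties won, have $PB = \frac18$, while the printed upper bound is 0.

\item Theorem 3 there omits $MM = 1-V$ when $V < \frac34$ and $\half < S < 2V - \half$. The shares $0,1,1$ are an example.

\item For odd $n$, the rows of Theorem 4 there skip the single vote share $V = \frac{3n-1}{4n}$, at which their two formulas agree.
\end{enumerate}

\section{Conclusion}

Under equal turnout, the ranges of the Partisan Bias and the Mean-Median Difference both come from adding one interval for each district. The exact ranges differ from those of DeFord and Veomett only in the boundary cases above. They support the conclusion drawn in \cite{DV}: one outcome in votes and seats can be compatible with very different values of either metric, often of both signs.

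\appendix

\section{Proofs}\label{sec:proofs}

\subsection{The Bounds}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Every sum lies in $[P,Q]$. It equals $P$ exactly when $V_i = p_i$ for all $i$, and it equals $Q$ exactly when $V_i = q_i$ for all $i$. For $P<T<Q$, the numbers \eqref{eq:witness} add to $T$, and each is either an interior point of $I_i$ or its only point.
\end{proof}

Below, $P$ and $Q$ denote the sums of the lower and upper endpoints in the list of intervals at hand. The question is always whether the total $nV$ is attained.

\begin{proof}[Proof of Theorem \ref{thm:PBn}]
By exchanging the parties, we may assume that $V \leq \half$. Since $(V,S)$ is not a corner, $V>0$.

\medskip
\noindent\underline{Case 1:} $V < \half$ and $S > 0$.

Every won district lies above $V$. Say that $k$ lost districts have share at least $V$, and that $j$ of these have share greater than $V$, where $0 \leq j \leq k \leq \ell$. This says exactly that the shares lie in
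\[
(\ell - k) \times [0,V), \qquad (k-j) \times \{V\}, \qquad j \times (V,\half], \qquad w \times [\half,1],
\]
and it gives
\[
PB = \frac{(w+j) - (\ell-k)}{2n} = S - \frac12 + \frac{j+k}{2n}.
\]
Each upper endpoint is at least $V$ and one of them is 1, so $Q > nV$. The lower sum is $P = \frac{w}{2} + kV$, and it is attained exactly when $j = 0$. Put $t = n - \frac{w}{2V}$, so that $nV - P = (t-k)V$. By Lemma \ref{lem:sum}, the pair $(j,k)$ occurs if and only if
\[
k < t, \qquad \text{or} \qquad k \leq t \text{ and } j = 0.
\]
Since $S \leq 2V < 1$, we have $0 \leq t < \ell$, so the requirement $k \leq \ell$ is automatic. Under the first alternative, $j+k$ runs through the integers from 0 to $2\lceil t \rceil - 2$ (there are none if $t=0$). Under the second, it runs through those from 0 to $\lfloor t \rfloor$. Together these are the integers from 0 to $J(t)$.

\medskip
\noindent\underline{Case 2:} $V = \half$ and $0<S<1$, or $V < \half$ and $S = 0$.

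Setting every share equal to $V$ gives $PB = 0$. In any other election, the numbers $a$ and $b$ of shares above and below $V$ satisfy $a,b \geq 1$ and $a + b \leq n$. If $V = \half$, they also satisfy $a \leq w$ and $b \leq \ell$. Conversely, for any such $a$ and $b$, consider the list
\[
b \times [0,V), \qquad (n-a-b) \times \{V\}, \qquad a \times (V,q],
\]
where $q = 1$ if $V = \half$ and $q = \half$ if $S = 0$. These districts can be labeled so that exactly $w$ are won, and $P < nV < Q$. So the pair $(a,b)$ occurs. Hence $a - b$ runs through the integers from $1-\ell$ to $w-1$ if $V = \half$, and from $2-n$ to $n-2$ if $S = 0$. Both ranges contain 0, and dividing by $2n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:PB}]
We have $J(0) = 0$, and $2t - 2 \leq J(t) < 2t$ for $t > 0$. Also, for $t = n - \frac{w}{2V}$,
\[
S - \frac12 + \frac{t}{n} = \frac12 - S\left(\frac{1}{2V} - 1\right),
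\]
and symmetrically for $V > \half$. So each interval in Theorem \ref{thm:PBn} lies in the corresponding range of Theorem \ref{thm:PB}, and its endpoints are within $\frac1n$ of the endpoints of that range. It also contains $S - \half$ when $0<S<1$. A rational number $x$ in the range of Theorem \ref{thm:PB} is therefore attained for any sufficiently large $n$ such that $nS$ and $nx$ are integers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MMn}]
Order the districts by share, with lost districts before won districts. There are $r$ lower districts, $c$ middle districts and $r$ upper districts. We determine which medians $m$ occur.

\medskip
\noindent\underline{Case 1:} $S > \half$.

Here $\ell \leq r$, so the middle districts are won and $\half \leq m \leq 1$. Replacing the middle shares by their average $m$ changes none of $V$, $S$ and $m$. We may therefore assume that the shares lie in
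\[
\ell \times [0,\half], \qquad (r - \ell) \times [\half, m], \qquad c \times \{m\}, \qquad r \times [m,1].
\]
Conversely, for $\half \leq m \leq 1$, every choice from this list gives an election with median $m$ and seat share $S$. The endpoint sums are
\[
P = \frac{w}{2} + (r+c)\left(m - \frac12\right), \qquad Q = \frac{\ell}{2} + w - (w-r)(1-m).
\]
By Lemma \ref{lem:sum}, $m$ occurs if and only if $P \leq nV \leq Q$. After multiplication by $\frac2n$, this reads
\begin{equation}\label{eq:majority}
\left(1 + \tfrac{c}{n}\right)\left(m - \half\right) \leq 2V - S, \qquad
\left(2S - 1 + \tfrac{c}{n}\right)(1-m) \leq 1 + S - 2V.
\end{equation}
Solving for $m$ gives the stated range.

\medskip
\noindent\underline{Case 2:} $S = \half$.

Now $c = 2$, and the middle shares are a lost $x$ and a won $y$, with $0 \leq x \leq \half \leq y \leq 1$. Thus $\frac14 \leq m \leq \frac34$, which is the first condition in \eqref{eq:even}. Move $x$ and $y$ toward each other, keeping their sum fixed, until one of them equals $\half$. This changes none of $V$, $S$ and $m$. We may therefore assume that $x$ and $y$ are the smaller and the larger of the numbers $\half$ and $2m - \half$, and that the shares lie in
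\[
r \times [0,x], \qquad \{x\}, \qquad \{y\}, \qquad r \times [y,1].
\]
Conversely, for $\frac14 \leq m \leq \frac34$, every choice from this list gives an election with median $m$ and seat share $\half$. By Lemma \ref{lem:sum}, $m$ occurs if and only if $2m + ry \leq nV \leq 2m + r(1+x)$. Since $nV - 2m = 2rV - 2MM$, this is equivalent to
\[
rz \leq 2rV - 2MM \leq r(1+z) \qquad \text{for both } z = \half \text{ and } z = 2V + 2MM - \half.
\]
The first value of $z$ gives $r(V - \frac34) \leq MM \leq r(V - \frac14)$. The second gives $n\,|MM| \leq \frac{r}{2}$, that is, $|MM| \leq \frac14 - \frac{1}{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MM}]
Let $n$ range over the integers $n \geq 2$ for which $nS$ is an integer. Suppose that $S > \half$ and $\half \leq m \leq 1$. Both right-hand sides in \eqref{eq:majority} are nonnegative. So the first inequality holds for some $n$ exactly when $m = \half$ or $m - \half < 2V - S$. The second holds for some $n$ exactly when $m = 1$ or $(2S-1)(1-m) < 1+S-2V$. Each then holds for all large $n$, so they can be satisfied together. These are the stated conditions.

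Suppose that $S = \half$. The second condition in \eqref{eq:even} holds for some $n$ exactly when $|MM| < \frac14$, and then it holds for all large $n$. If $\frac14 < V < \frac34$, the third condition also holds for all large $n$. If $V \in \{\frac14,\frac34\}$, the only solution of \eqref{eq:even} is $MM = 0$.
\end{proof}

This completes the proof of the main result.

\subsection{The Value 0}

\begin{proof}[Proof of Corollary \ref{cor:zero}]
If $S = 1$, give every district the share $V$. If $S = \half$, use one lost district with share $V - \frac14$ and one won district with share $V + \frac14$. Both metrics are 0 on these elections.

Let $\half < S < 1$, so that $V<1$, and apply Theorems \ref{thm:PB} and \ref{thm:MM}. If $V < \half$, both metrics are positive. If $V = \half$, both can be 0. If $V > \half$, then $PB = 0$ is possible exactly when $(1-S)(2V-1) < 1-V$, and $m = V$ is possible exactly when $(2S-1)V > 2V+S-2$. Each of these inequalities rearranges to $(3-2S)V < 2-S$.
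\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:turnout}]
Call the two bounds $L$ and $U$. Since $2V_0 - 1 = \frac{1}{3-2S}$, we have $U = \frac{2V_0 + C - 1}{C+1}$, and $L \leq \half < V_0 \leq U$. We will use the fact that, when either metric is 0, at most half of the shares exceed $V$.

For existence, it suffices to reach $V^*$ with turnout ratio at most $C$. Indeed, take two copies of such an election, scaled so that the first has minimum turnout 1 and the second has maximum turnout $C$. Their union has ratio exactly $C$, with the same $S$, $V^*$, $PB$ and $MM$. Corollary \ref{cor:zero} covers $\half \leq V^* < V_0$. For the other two ranges we weight the districts as in \cite{DV}.

For $L \leq V^* \leq \half$, we use their election with $\ell$ shares equal to 0, $\ell$ shares equal to 1, and $n - 2\ell$ won ties. It is symmetric about $\half$, so both metrics are 0. Give the lost districts turnout $\lambda$ and the others turnout 1. The statewide share is $\frac{1}{2(S + \lambda(1-S))}$, which covers $[L,\half]$ as $\lambda$ runs over $[1,C]$.

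For $V_0 \leq V^* < U$, choose $V \in [\half, V_0)$ and take any election with mean $V$ from Corollary \ref{cor:zero}, doubled so that $n$ is even. Its lower half contains the lost districts and has no share above $V$, so the average of that half is at most $(1-S) + (2S-1)V$. The average $h$ of the upper half therefore satisfies
\[
(3-2S)V - (1-S) \leq h \leq 1,
\]
and so $h \to 1$ as $V \to V_0$. Give the upper half turnout $\lambda$ and the lower half turnout 1. The statewide share is $\frac{2V + (\lambda-1)h}{\lambda+1}$. At $\lambda = 1$ this is $V < V^*$. At $\lambda = C$ it tends to $U > V^*$ as $V \to V_0$. So for $V$ close enough to $V_0$, some $\lambda \in [1,C]$ gives $V^*$.

In both ranges $\lambda$ solves a linear equation, and $V$ may be chosen rational. The data can thus be taken rational when $V^*$ and $C$ are rational.

For necessity, let $\half < S < 1$ and suppose that the metric is 0. Then $\half \leq V < V_0$ by Corollary \ref{cor:zero}. Scale the turnouts to lie in $[1,C]$. From $\sum \tau_i (V_i - V^*) = 0$ we get
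\[
V^* - V = \frac1n \sum_{i=1}^n (\tau_i - 1)(V_i - V^*).
\]
If $V^* < \half$, only lost districts give negative terms. Then $V^* - \half \geq -(1-S)(C-1)V^*$, which says that $V^* \geq L$. If $V^* \geq V_0$, at most half of the terms are positive. Then $V^* - V_0 < \half (C-1)(1-V^*)$, which says that $V^* < U$.
\end{proof}

\end{document}
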